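# A short proof that the node-wise maximum mean cut algorithm is exponential

Claude

*Autonomous unpublished manuscript*

Hassin (1992) showed that the dual algorithm for minimum cost circulation can take exponentially many iterations when it selects a cut of largest surplus per node and raises its prices until the next arc becomes tight. This note proves the theorem by a short doubling argument. On a network with $n+1$ nodes and zero lower bounds, the algorithm started from zero prices performs at least $3\cdot 2^{n-1}-2$ iterations, however ties are broken.

*network flow; dual algorithm; maximum mean cut; exponential lower bound*

## 1. Introduction

A *network* is a directed graph $(N,A)$ whose arcs carry costs $c_{ij}$ and bounds $l_{ij}\le u_{ij}$. A *circulation* is a vector $x\in R^{A}$ with equal inflow and outflow at every node. We consider the problem

$$\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\ \Big|\ x\text{ is a circulation},\ l\le x\le u\Big\}. \tag{1.1}$$

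Dual algorithms for (1.1) maintain a *price* $p_i$ at each node, and repeatedly raise the prices on a set of nodes. Hassin (1992, Theorem 3.4) proved that choosing the set with the best rate of improvement per node can lead to exponentially many iterations. His proof, the only one we know of, follows the sequence of blocking arcs through a network with finely balanced capacities.

The proof given here rests on one observation: adding the same amount to the surplus of every node does not change which set has the best average. This allows a single new node to make the algorithm do all its previous work twice. The induction does not examine the cuts or the blocking arcs inside the repeated run, and it needs only one crude estimate on the capacities.

## 2. The dual algorithm

We use the notation of Hassin (1992). The *reduced cost* of an arc is $c^p_{ij}=c_{ij}-p_i+p_j$, and the arc is *tight* if $c^p_{ij}=0$. Its *modified bounds* are

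$$(l^p_{ij},u^p_{ij})=\begin{cases}(l_{ij},l_{ij}), & c^p_{ij}>0,\\ (l_{ij},u_{ij}), & c^p_{ij}=0,\\ (u_{ij},u_{ij}), & c^p_{ij}<0.\end{cases} \tag{2.1}$$

A *cut* is a nonempty set $M\subseteq N$. Its *surplus* and its node-wise *mean* are

$$S^p(M)=\sum_{\substack{(i,j)\in A\\ i\notin M,\ j\in M}} l^p_{ij}-\sum_{\substack{(i,j)\in A\\ i\in M,\ j\notin M}} u^p_{ij},\qquad \sigma^p(M)=\frac{S^p(M)}{|M|}.$$

The cut is *positive* if $S^p(M)>0$. Prices are optimal exactly when no cut is positive (Hassin, 1983).

The *node-wise maximum mean cut algorithm* repeats the following iteration while a positive cut exists. It selects a cut of maximum mean, and raises the prices of its nodes equally until an arc that was not tight becomes tight. Below we call it simply *the algorithm*, and we start it at $p=0$.

Two related methods are strongly polynomial: canceling cycles of minimum mean cost (Goldberg and Tarjan, 1989), and canceling cuts of maximum surplus per crossing arc (Ervolina and McCormick, 1993). Shigeno, Iwata and McCormick (2000) survey such methods. Exponential examples for minimum cost flow algorithms go back to Zadeh (1973). For the successive shortest path algorithm, Disser and Skutella (2015) gave a simpler example in which two new nodes double the number of iterations. We follow the same recursive plan, using a variant of Hassin's network. None of these earlier results is needed in the proof.

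## 3. The doubling construction

Fix $n\ge2$ and let $K=2n^3$. We define networks $G_1,\dots,G_{n+1}$, where $G_k$ has node set $N_k=\{1,\dots,k\}$. The network $G_1$ has no arcs. To obtain $G_{k+1}$ from $G_k$, add node $k+1$ and the *new arcs*

$$(k+1,i),\quad i\in N_k,\qquad\text{with cost } -2^k \text{ and bounds } [K^k,\,2K^k].$$

We ignore feasibility for now, and restore it in the proof of Theorem 3.3.

When passing from $G_k$ to $G_{k+1}$, we write $h=2^k$ and $U=K^k$, and we let $B$ be the sum of the upper bounds in $G_k$. At any prices, the arcs of $G_k$ contribute between $-B$ and $B$ to the surplus of a cut. Since $B\le k(k-1)K^{k-1}$ and $k\le n$,

$$U>2kB. \tag{3.1}$$

Let $\sigma^p_k$ denote the mean in $G_k$, computed from the prices $p_1,\dots,p_k$.

**Lemma 3.1.** *Let $1\le k\le n$, let $p$ be a price vector for $G_{k+1}$ with $p_{k+1}=0$, and let $L=\{i\in N_k\mid p_i<h\}$. Put $F=L$ if $L\neq\emptyset$, and $F=N_k$ otherwise. Then:*

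(a) *$\sigma^p_{k+1}(M)-\sigma^p_k(M)$ is the same for all cuts $M\subseteq F$.*

(b) *In $G_{k+1}$, every cut contained in $F$ is positive and has a larger mean than every cut not contained in $F$.*

**Proof.** The new arc $(k+1,i)$ has reduced cost $p_i-h$. Its modified lower bound is therefore $2U$ if $i\in L$, and $U$ otherwise. Hence

$$\sigma^p_{k+1}(M)=\sigma^p_k(M)+U+U\,\frac{|M\cap L|}{|M|},\qquad M\subseteq N_k, \tag{3.2}$$

which gives (a).

By (3.2) and (3.1), every cut in $N_k$ has mean at least $U-B>B\ge 0$. A cut containing $k+1$ has mean at most $B$, because the new arcs can only reduce its surplus. It remains to compare cuts within $N_k$ when $L\ne\emptyset$. Those contained in $L$ have mean at least $2U-B$. The others have mean at most $2U-U/k+B$, which is smaller by (3.1). □

Thus the new arcs act as a temporary ceiling: a node that reaches price $h$ must wait there for the rest of $N_k$. This suggests building a ceiling into the induction hypothesis.

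The *capped run* on $G_k$ starts at $p=0$ and continues until all prices equal the *ceiling* $2^k$. A cut is *eligible* if all its prices are below the ceiling. Each iteration selects a cut of maximum mean among the eligible ones, whether or not it is positive. Its prices are raised equally until an arc that was not tight becomes tight, or until one of them reaches the ceiling.

**Lemma 3.2.** *For $1\le k\le n+1$, the capped run on $G_k$ has a unique choice of cut at every iteration, and it ends after $T_k=3\cdot2^{k-1}-2$ iterations.*

**Proof.** On $G_1$ there is one iteration. Assume the claim for some $k\le n$. The capped run on $G_{k+1}$ has ceiling $2h$, and it consists of three phases.

*Phase 1: the prices on $N_k$ rise from $0$ to $h$.* Suppose that $p_{k+1}=0$ and that the prices on $N_k$ form a nonfinal state of the capped run on $G_k$, as they do initially. The eligible cuts of that run are the cuts in $L$. By Lemma 3.1, the cut it selects is the unique cut of maximum mean in $G_{k+1}$, and is positive. The step lengths also agree, because $(k+1,i)$ becomes tight exactly when $p_i$ reaches $h$. So the first $T_k$ iterations copy the capped run on $G_k$, and end at $p=(h,\dots,h,0)$.

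*Phase 2: the prices on $N_k$ rise from $h$ to $2h$.* Suppose that $p_{k+1}=0$ and $p_i=h+q_i$ for $i\in N_k$, where $q$ is a nonfinal state of the capped run on $G_k$. The arcs of $G_k$ have the same reduced costs at $p$ as at $q$, and the same subsets of $N_k$ are eligible in the two runs. By Lemma 3.1, now with $F=N_k$, both runs have the same unique choice. The reduced costs of the new arcs are nonnegative and do not decrease, so these arcs never end a step. The next $T_k$ iterations therefore copy the capped run on $G_k$ again, and end at $p=(2h,\dots,2h,0)$.

*Phase 3: node $k+1$ catches up.* The only eligible cut is $\{k+1\}$. Its price rises to $h$, where the new arcs become tight, and then to $2h$.

Hence $T_{k+1}=2T_k+2$. □

For example, the capped run on $G_2$ passes through the prices $(0,0)$, $(2,0)$, $(4,0)$, $(4,2)$, $(4,4)$.

**Theorem 3.3.** *For every $n\ge2$ there is a feasible instance of* (1.1) *on which the node-wise maximum mean cut algorithm, started at $p=0$, performs at least $3\cdot2^{n-1}-2$ iterations, however ties are broken. The instance has $n+1$ nodes, $n(n+1)/2$ arcs, zero lower bounds, and integer data of $O(n\log n)$ bits each. In particular, the algorithm is not polynomial.*

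**Proof.** Consider Phase 1 above with $k=n$. Each cut selected there is positive and is the unique cut of maximum mean in $G_{n+1}$, and no price reaches the ceiling $2h$. These $T_n$ iterations are therefore iterations of the algorithm itself. We now make the instance feasible, with zero lower bounds, without affecting them.

First replace the lower bound $U$ of each arc $(n+1,i)$ by $d_i$, the net outflow from $i$ when every arc of $G_n$ carries its lower bound. The $d_i$ sum to zero, so the full vector $l$ is now a circulation. Also $|d_i|\le B<U$. In Phase 1 we have $p_i\le h$, so by (2.1) the only effect is to decrease the modified lower bounds of the arcs $(n+1,i)$ with $p_i=h$. Cuts in $L$ keep their surplus, and no cut gains surplus. The selections are thus unchanged, and so are the step lengths.

Next subtract $l_{ij}$ from both bounds of every arc $(i,j)$. No surplus changes, since a circulation has zero net flow across every cut. The lower bounds are now zero, so $x=0$ is feasible. The upper bounds are positive integers below $3K^n$, and the costs are at most $2^n$ in absolute value. The input length is therefore $O(n^3\log n)$. □

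## 4. Other examples

Hassin's example also has $n+1$ nodes, and his stated bound is $3\cdot2^{n-2}$ iterations, which Theorem 3.3 implies. From his example we have taken the use of arcs between all pairs of nodes, with doubling costs and rapidly growing capacities. The partial sums of his phase lengths also satisfy $T_{k+1}=2T_k+2$, so we claim no better growth rate. The simplification comes from the ceiling and from identity (3.2). Together they make the smaller run repeat exactly, which replaces the analysis of the blocking sequence and handles cuts of all sizes at once.

If ties may be broken badly, three nodes already suffice for a run that is exponential in the input length. The example resembles the familiar zigzag for augmenting paths (Edmonds and Karp, 1972). Take arcs $(1,2)$ and $(2,1)$ of cost $1$, and arcs $(3,1)$ and $(3,2)$ of cost $-C$, where $C$ is a large integer. Give every arc the bounds $[0,1]$.

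Suppose that $p_3=0$, that $p_1,p_2<C$, and that $|p_1-p_2|\le1$. Then no cut has mean above $1$, and a lowest priced node of $\{1,2\}$ forms a cut of mean $1$. So $(p_1,p_2)$ may pass through $(0,0),(1,0),(1,2),(3,2),\dots$ for at least $C$ iterations. However, selecting $\{1,2\}$ at the start solves this instance in one iteration. Theorem 3.3 shows that no tie-breaking rule makes the algorithm polynomial on all instances.
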